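# A Short Proof of the 1 − 1/e Guarantee for Distributed Sniffer-Channel Assignment in Multi-Channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DA-OSCA algorithm of Shin, Bagchi and Wang assigns channels to the sniffers that monitor a wireless network. It runs a distributed primal-dual iteration on a linear program and then rounds the result locally. We give a short proof of its guarantee: on any fixed network, under a bound on the step size and after sufficiently many iterations, it attains at least $1-\frac1e$ of the maximum monitoring coverage. One inequality, obtained by adding four lines, shows that the iterates are bounded, that their cluster points are optimal, and that they converge. The rounding is handled by conditional expectations. The proof covers the entire step-size range of the original theorem, and the only result it imports is linear programming duality.**

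## I. INTRODUCTION

We study the passive monitoring of a wireless network whose nodes transmit on several channels. A sniffer hears only the nearby nodes that use the channel it is tuned to. Choosing a channel for every sniffer so as to maximize the weight of the nodes heard is the *optimal sniffer-channel assignment* (OSCA) problem.

Chhetri *et al.* [1] showed that OSCA is NP-hard, and centralized algorithms with ratio $1-\frac1e$ appear in [1], [2]. Shin, Bagchi and Wang [3] reached this ratio with the distributed algorithm DA-OSCA. (A journal version is [4]; our comparisons refer to [3].) Their main result [3, Theorem 5] combines a convergence theorem with a rounding theorem. For convergence, they invoke the proof of a proposition of Lin and Shroff [5] and verify that a certain matrix is positive definite. For rounding, they relate their procedure to the pairwise exchanges of pipage rounding [6].

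The closest earlier convergence analysis is that of Chen, Huang and Zhang [7], whose primal-dual fixed-point method includes the iteration of DA-OSCA as a special case. It is the simplest earlier proof of this convergence that we know. It first identifies optimal solutions with the fixed points of an operator, and then proves convergence to a fixed point through four lemmas.

In this paper, we prove both theorems of [3] and the resulting guarantee with *one* lemma. The lemma bounds a difference of Lagrangian values against an *arbitrary* test point. When the test point is optimal, the lemma says that the iterates never move away from it. When the iteration is stationary, the same lemma says that the current point is optimal. We therefore need no characterization of fixed points, no subdifferential calculus and no eigenvalue estimate. Pipage rounding is not needed either.

The tools are classical, and our contribution is the short proof assembled from them. Testing a predictor projection at the corrected point, and recentering at a cluster point, go back to the extragradient method of Korpelevich [8]. Inequalities with an arbitrary test point are used by Nemirovski [9] and by Rakhlin and Sridharan [10, Lemma 1]. The weighted distance that we track is used in [5], [7]. The rounding argument is the method of conditional expectations, as applied to MAX SAT by Goemans and Williamson [11].

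Section II sets up the problem. Section III describes the algorithm and states the results. Section IV collects notes, and Section V concludes. The Appendix contains the proofs.

## II. PROBLEM FORMULATION

### A. The OSCA Problem

An instance consists of finite nonempty sets $N$ of nodes, $S$ of sniffers and $C$ of channels. Node $n$ has a weight $w_n\ge0$ and uses one channel. The *coverage-set* $K_{s,c}$ consists of the nodes on channel $c$ that sniffer $s$ can overhear. In particular, for each $s$, the sets $K_{s,c}$, $c\in C$, are disjoint. Two sniffers are *neighbors* if they can overhear a common node.

An *assignment* selects a channel $c(s)$ for each sniffer $s$. Its *coverage* is the total weight of $\bigcup_s K_{s,c(s)}$. We write $\mathrm{OPT}$ for the maximum coverage.

### B. LP Relaxation and Duality

Let $Z$ be the polytope of all $z=(x,y)$ with $x\in[0,1]^N$, $y\in[0,1]^{S\times C}$, and $\sum_c y_{s,c}\le1$ for every $s$. Define a matrix $A$ by

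$$(Az)_n=x_n-\sum_{(s,c):\,n\in K_{s,c}}y_{s,c}.$$

The linear programming (LP) relaxation of OSCA is

$$\text{maximize } \langle w,x\rangle\quad\text{subject to } z\in Z,\ Az\le0. \tag{1}$$

Every assignment gives a feasible 0–1 point whose value is its coverage. Hence the optimal value $\mathrm{LP}^*$ of (1) is at least $\mathrm{OPT}$.

The Lagrangian of (1) is $L(z,p)=\langle w,x\rangle-\langle p,Az\rangle$. A pair $(z^*,p^*)\in Z\times\mathbb R_+^N$ is a *saddle point* if

$$L(v,p^*)\le L(z^*,q)\qquad\text{for all } v\in Z,\ q\ge0. \tag{2}$$

We use LP duality in its standard form [12, Secs. 5.1–5.2]: since (1) is feasible and bounded, saddle points exist, and they are exactly the pairs of optimal primal and dual solutions.

## III. THE DISTRIBUTED ALGORITHM AND ITS GUARANTEE

DA-OSCA has two stages, which we restate from [3].

### A. Solving the LP Relaxation

Fix $d,\beta>0$, and let $[\cdot]_X$ denote Euclidean projection onto $X$. Let $g(p)=(w,0)-A^{T}p$ be the gradient of the affine function $L(\cdot,p)$. One iteration maps $(z,p)$ to $(z^+,p^+)$ by

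$$u=[z+d\,g(p)]_Z,\qquad p^+=[p+\beta Au]_{\mathbb R_+^N},\qquad z^+=[z+d\,g(p^+)]_Z. \tag{3}$$

This is one outer iteration of [3, Alg. 1] with the setting $I=1$ adopted there, and $z$ is the auxiliary vector of [3]. We write $(z^t,p^t)$, with $z^t=(x^t,y^t)$, for the result of $t$ iterations.

The step-size condition involves the constants of [3],

$$B_1=1+\max\Big\{1,\ \max_{s,c}|K_{s,c}|\Big\},\qquad B_2=\max\{|C|,\,M+1\},$$

where $M$ is the largest number of sniffers that can overhear one node. The nonzero entries of $A$ are $\pm1$. There are at most $B_1$ of them in each column and at most $B_2$ in each row. Our condition is

$$\theta:=\beta dB_1B_2<1, \tag{4}$$

whereas [3] assumes $\theta<\frac12$.

Let $|\cdot|$ be the Euclidean norm. We absorb the step sizes by setting $\|h\|^2=|h|^2/(2d)$ for primal vectors and $\|r\|^2=|r|^2/(2\beta)$ for dual vectors. The *residual* of the step (3) is

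$$R(z,p)=\|u-z\|^2+(1-\theta)\|p^+-p\|^2 .$$

It is continuous in $(z,p)$ because projections are continuous, and it is nonnegative under (4).

*Lemma 1:* Fix any $v\in Z$ and $q\ge0$, and put $V(z,p)=\|v-z\|^2+\|q-p\|^2$. Then, for every $(z,p)$,

$$L(v,p^+)-L(u,q)\ \le\ V(z,p)-V(z^+,p^+)-R(z,p). \tag{5}$$

*Theorem 1:* Under (4), from any starting point, $(z^t,p^t)$ converges to a saddle point $(z^*,p^*)$.

This contains [3, Theorem 3]. That theorem is phrased for the quadratic program obtained by subtracting $\|z-z^{\rm aux}\|^2$ from the objective of (1). The subtracted term is nonnegative and vanishes at $z=z^{\rm aux}=z^*$, so (2) shows that the limit is primal and dual optimal for that program too.

### B. Rounding to a Channel Assignment

The second stage is the Opportunistic Channel Assignment Algorithm (OCAA) [3, Alg. 2]. It uses the *coverage improvement*

$$I_{s,c}(y)=\sum_{n\in K_{s,c}}w_n\prod_{s'\ne s:\ n\in K_{s',c}}(1-y_{s',c}).$$

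The sniffers are partitioned into classes, none containing two neighbors, and the classes act in turn. Each sniffer $s$ in the acting class selects a channel that maximizes $I_{s,c}(y)$ at the current $y$. It then replaces its block $y_s=(y_{s,c})_{c\in C}$ by the indicator vector of that channel. Our results hold for every such partition and every way of breaking ties.

As in [6], we track

$$F(y)=\sum_{n\in N}w_n\Big(1-\prod_{(s,c):\,n\in K_{s,c}}(1-y_{s,c})\Big).$$

This is the expected coverage when each sniffer $s$ independently picks channel $c$ with probability $y_{s,c}$, and stays idle with the remaining probability. If $y$ encodes an assignment, then $F(y)$ is its coverage.

*Theorem 2:* For every $z=(x,y)\in Z$, OCAA started from $y$ returns an assignment of coverage at least $F(y)$. If also $Az\le0$, then $F(y)\ge(1-\frac1e)\langle w,x\rangle$.

Thus a feasible point of value at least $\alpha\,\mathrm{LP}^*$ is rounded to coverage at least $\alpha(1-\frac1e)\mathrm{OPT}$, which is [3, Theorem 4]. Together, the two stages give the main result [3, Theorem 5].

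*Theorem 3:* Fix any instance of OSCA, any $d,\beta>0$ satisfying (4), and any starting point. There is a $t_0$ such that, for all $t\ge t_0$, OCAA started from $y^t$ returns an assignment of coverage at least

$$\Big(1-\frac1e\Big)\mathrm{LP}^*\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}.$$

The same holds when OCAA is started from $\lim_t y^t$.

## IV. NOTES

The proofs in the Appendix do not depend on this section.

**Comparison with the fixed-point proof.** The iteration (3) is [7, Eq. (1.3)] with $B=A$, $\gamma=d$, $\lambda=\beta d$ and dual variable $p/\beta$. The three functions there are $-\langle w,x\rangle$ and the indicators of the nonpositive orthant and of $Z$. The wider range (4) therefore also follows from [7], and we do not claim it as new.

The analysis in [7] treats more general problems, but the following steps remain after it is specialized to OSCA:

- the correspondence between solutions and fixed points (Theorem 2.1);
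- two distance estimates, recombined using the matrix $I-\lambda AA^T$ (Lemmas 3.1 and 3.2);
- a proof that consecutive iterates approach each other (Lemma 3.3);
- a convergence principle for fixed-point iterations (Lemma 2.3).

A bound on the largest eigenvalue of $AA^T$ must then be added. Our Lemma 1 uses the same three projections. Because it is written in values of $L$, the recombination is a plain cancellation. Because its test point is free, it also certifies that cluster points are optimal. The rest is a few lines of compactness.

**The iterations are necessary.** The guarantee in [3] is also obtained by letting the number of iterations grow, and this cannot be avoided. Suppose that two sniffers hear a node of weight $1$ on channel 1, and that the first also hears a node of weight $0.9$ on channel 2. If $y$ is near $0$ and the first sniffer acts first, OCAA covers weight $1$, while $\mathrm{OPT}=1.9$. From the zero starting point, with $t$ and $d$ fixed, $y^t\to0$ as $\beta\to0$.

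**Duality is only a convenience.** The existence of a saddle point is used only to show that the iterates are bounded and that $R(z^t,p^t)\to0$. Both facts can be proved without it.

Let $t\ge1$, so that $z^t\in Z$ and $p^t\ge0$, and let $u^t$ be the point $u$ computed from $(z^t,p^t)$. We always have $p^{t+1}_n\le p^t_n+\beta$. If $p^t_n\ge w_n+1/d$, then the $x_n$-coordinate of $u^t$ is $0$, and so $p^{t+1}_n\le p^t_n$. The iterates are therefore bounded.

Now sum (5) over $1\le t\le T$, taking $v$ to be the mean of the $u^t$ and $q$ the mean of the $p^{t+1}$. The left sides add up to $TL(v,q)-TL(v,q)=0$. Hence $\sum_{t=1}^T R(z^t,p^t)\le V(z^1,p^1)$, which is bounded uniformly in $T$. This is a form of the observation that the players' regrets in a zero-sum game have a nonnegative sum, used for a similar purpose in [13].

## V. CONCLUSION

We proved that DA-OSCA, on a fixed network and under the step-size condition (4), attains the ratio $1-\frac1e$ after finitely many iterations. Convergence of its first stage follows from one inequality. Its second stage never decreases the expected coverage, because that quantity is affine in the variables of each sniffer. Networks that change during the iteration are outside the scope of these theorems.

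## APPENDIX

*Proof of Lemma 1:* Let $X$ be closed and convex, let $b=[a+\tau f]_X$ with $\tau>0$, and let $\xi\in X$. The projection inequality $\langle a+\tau f-b,\ \xi-b\rangle\le0$ can be written as

$$\langle f,\xi-b\rangle\le\frac{|\xi-a|^2-|\xi-b|^2-|b-a|^2}{2\tau}.$$

Apply it to the projections in (3), with $(b,\xi)=(z^+,v)$, $(u,z^+)$ and $(p^+,q)$:

$$
\begin{aligned}
L(v,p^+)-L(z^+,p^+)&\le\|v-z\|^2-\|v-z^+\|^2-\|z^+-z\|^2,\\
L(z^+,p)-L(u,p)&\le\|z^+-z\|^2-\|z^+-u\|^2-\|u-z\|^2,\\
L(u,p^+)-L(u,q)&\le\|q-p\|^2-\|q-p^+\|^2-\|p^+-p\|^2.
\end{aligned}
$$

Put $r=p^+-p$ and $h=u-z^+$. Summing $|r_nh_j|\le\frac{1}{2dB_1}h_j^2+\frac{dB_1}{2}r_n^2$ over the nonzero entries $(n,j)$ of $A$ gives $\langle r,Ah\rangle\le\|h\|^2+\theta\|r\|^2$. That is,

$$L(z^+,p^+)-L(z^+,p)+L(u,p)-L(u,p^+)\le\|z^+-u\|^2+\theta\|p^+-p\|^2 .$$

The sum of the last four displayed lines is (5). ∎

*Proof of Theorem 1:* Take $(v,q)$ in Lemma 1 to be any saddle point. The left side of (5) is then nonnegative by (2), so

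$$V(z^{t+1},p^{t+1})\le V(z^t,p^t)-R(z^t,p^t). \tag{6}$$

Hence the iterates are bounded and $R(z^t,p^t)\to0$.

Let $(z^*,p^*)\in Z\times\mathbb R^N_+$ be a cluster point. By continuity, $R(z^*,p^*)=0$. The step (3) from this point thus has $u=z^*$ and $p^+=p^*$, and consequently $z^+=u=z^*$. For this step, (5) reads $L(v,p^*)-L(z^*,q)\le0$ for all $v\in Z$ and $q\ge0$. So $(z^*,p^*)$ is a saddle point.

We may therefore take $(v,q)=(z^*,p^*)$ in (6). Then $V(z^t,p^t)$ is nonincreasing and tends to $0$ along a subsequence, so it tends to $0$. ∎

*Proof of Theorem 2:* Fix a sniffer $s$. Its coverage-sets are disjoint, so each product in $F$ contains at most one variable of $s$. Hence

$$F(y)=F(y)\big|_{y_s=0}+\sum_{c\in C}y_{s,c}\,I_{s,c}(y),$$

where the numbers $I_{s,c}(y)$ are nonnegative and do not depend on $y_s$. Since $\sum_c y_{s,c}\le1$, the last sum is at most $\max_c I_{s,c}(y)$, which is its value after $s$ selects a channel. So no selection decreases $F$. Sniffers in one class do not affect each other's coverage improvements, and may be treated as acting one at a time. The final value of $F$ is the coverage of the output, which proves the first claim.

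If $Az\le0$, then for each node $n$, with the product and sum taken over the pairs $(s,c)$ such that $n\in K_{s,c}$,

$$1-\prod(1-y_{s,c})\ \ge\ 1-e^{-\sum y_{s,c}}\ \ge\ 1-e^{-x_n}\ \ge\ \Big(1-\frac1e\Big)x_n .$$

The last step uses the concavity of $1-e^{-x}$ on $[0,1]$. Multiplying by $w_n$ and summing over $n$ proves the second claim. ∎

*Proof of Theorem 3:* Put $\rho=(1-\frac1e)\mathrm{LP}^*$. By Theorem 1, $z^t$ tends to an optimal solution $(x^*,y^*)$ of (1). By continuity and Theorem 2, $F(y^t)\to F(y^*)\ge\rho$. There are finitely many assignments, so for all large $t$, $F(y^t)$ exceeds every coverage value that is smaller than $\rho$. OCAA started from $y^t$ returns coverage at least $F(y^t)$, and hence at least $\rho$. Started from $y^*$, it returns coverage at least $F(y^*)\ge\rho$. ∎
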